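\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myprop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{myrem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title[Superconcentration for structured random matrices]{Dimension-Free Superconcentration for the Spectral Norm of Structured Random Matrices with Weibull-Type Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{deviation inequality, Hardy inequality, spectral norm, superconcentration}

\begin{abstract}
Let $X=(b_{ij}\xi_{ij})$ be a symmetric random matrix with $\max_{ij}b_{ij}=1$ and $\max_i\sum_jb_{ij}^2=d$. The variables $\xi_{ij}$, $i\ge j$, are independent and centered, have variance at most one, and satisfy a tail regularity condition of order $\alpha\in(0,2]$ that covers Weibull, Gaussian and bounded laws. We bound the deviations of $\|X\|$ above $\max(\E\|X\|,2\sqrt d)$, with no dependence on the dimension. The exponent is the smaller of the Tracy--Widom exponent and that of a single large entry. If $\alpha\ge1$, the variances equal one and every row has $\sum_jb_{ij}^2=d$, we deduce that $\Var\|X\|\le C(d^{-1/3}+d^{1-\alpha})$. This order is attained for Weibull entries and large $d$, so the worst-case variance has a transition at $\alpha=4/3$.
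\end{abstract}

\maketitle

\section{Introduction and Main Result}

The spectral norm of a Wigner matrix fluctuates much less than general concentration inequalities predict, a phenomenon called superconcentration \cite{Ch}. We ask how much of it survives when the entries have arbitrary sizes. Throughout, $X=(b_{ij}\xi_{ij})$ is an $n\times n$ symmetric matrix, where $\{\xi_{ij},i\ge j\}$ are independent centered variables and the $b_{ij}\ge0$ are deterministic. We normalize the coefficients and define $\sigma$ by
\[
\max_{ij}b_{ij}=1,\qquad \sigma:=\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}.
\]
Band matrices and random signings of graphs are typical examples.

The size of $\|X\|$ is well understood. For Gaussian entries, Bandeira and van Handel \cite{BvH} proved $\E\|X\|\le C(\sigma+\sqrt{\log n})$, and Lata{\l}a, van Handel and Youssef \cite{LvHY} found $\E\|X\|$ up to universal constants. Two-sided bounds for Rademacher entries, and for entries with regularly growing moments, are due to Fang \cite{Fa} and Meller \cite{Me}.

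Less is known about fluctuations. For $\alpha$-exponential entries, meaning that $\|\xi_{ij}\|_p$ is of order $p^{1/\alpha}$, and $0<\alpha\le2$, Dai and Su \cite{DS} showed
\begin{equation}\label{eq:DS}
\PP\{\|X\|\ge C\,\E\|X\|+t\}\le Ce^{-ct^\alpha},
\end{equation}
together with a lower bound of the same form. Because of the constant in front of $\E\|X\|$, this says nothing near the mean. For Gaussian or bounded entries, concentration of measure removes that constant and gives $\Var\|X\|\le C$. This is still far from sharp in the Gaussian Wigner case, where the variance has order $n^{-1/3}=\sigma^{-2/3}$ (see \cite{LR}).

The closest earlier result is that of Brailovskaya and van Handel \cite{BrvH}. For symmetric entries whose moments are at most the standard Gaussian ones, they proved
\begin{equation}\label{eq:BrvH}
\PP\{\|X\|>2\sigma+t\}\le \frac{Cn}{\sigma^2}\exp(-c\sigma^{1/2}t^{3/2}),\qquad 0\le t\le\sigma .
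\end{equation}
This has the Tracy--Widom exponent. However, a bound centered at $2\sigma$ must contain the dimension, since $\|X\|$ can be much larger than $2\sigma$ when $n$ is large.

We show that the dimension disappears once the center is allowed to follow the mean, and we find how the answer depends on $\alpha$. Let $0<\alpha\le2$ and $\theta\ge1$. We call $\xi$ \emph{$\alpha$-regular with parameter $\theta$} if $\E\xi=0$, $\E\xi^2\le1$ and, for each choice of sign,
\begin{equation}\label{eq:reg}
\PP\{\pm\xi\ge x+\theta x^{1-\alpha}\}\le\tfrac14\PP\{\pm\xi\ge x\}\qquad\text{for all }x\ge\theta .
\end{equation}
Conditions of this type come from the study of convex concentration \cite{BG,AS}. After normalization, \eqref{eq:reg} holds for symmetric Weibull laws, $\PP\{|\xi|>x\}=e^{-x^\beta}$, and for densities proportional to $e^{-|x|^\beta}$, whenever $\beta\ge\alpha$. Bounded centered variables of variance at most one are $2$-regular. Neither symmetry nor a density is required.

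\begin{mytheo}\label{thm:main}
Assume that the $\xi_{ij}$ are $\alpha$-regular with parameter $\theta$, where $0<\alpha\le2$, and put $m=\max(\E\|X\|,2\sigma)$. Then for all $t\ge0$
\begin{equation}\label{eq:main}
\PP\{\|X\|\ge m+t\}\le C\exp\Big(-c\min\big\{(m+t)^{1/2}t^{3/2},\ (m+t)^{\alpha-1}t\big\}\Big),
\end{equation}
where $C,c>0$ depend only on $\alpha$ and $\theta$.
\end{mytheo}

\begin{myrem}
The minimum in \eqref{eq:main} is at least $t^\alpha-1$, and $\E\|X\|\ge c\sigma$ if the variances equal one. For such entries \eqref{eq:main} therefore contains \eqref{eq:DS}. For $\alpha=2$ it has the exponent of \eqref{eq:BrvH} without the factor $n/\sigma^2$.

In Section \ref{sec:app} we assume in addition that $\alpha\ge1$, that $\E\xi_{ij}^2=1$ and that $\sum_jb_{ij}^2=\sigma^2$ for every $i$. We show that the center $m$ can then be replaced by $\E\|X\|$, and that
\[
\Var\|X\|\le C(\sigma^{-2/3}+\sigma^{2-2\alpha}).
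\]
For instance, the norm of a uniformly random signing of any $d$-regular graph has variance at most $Cd^{-1/3}$, whatever the size and geometry of the graph. Both terms in the variance bound are needed (Proposition \ref{prop:opt}).
\end{myrem}

The idea of the proof is as follows. The gradient of $\|X\|$ is built from an extreme eigenvector, and the variance is small if this gradient has little weight at low degrees of its orthogonal expansion. This principle is familiar from \cite{HS,Ch}. Our main step, Lemma \ref{lem:key}, shows that every random vector which nearly solves $Xw=\tau w$, with $\tau$ far enough above $2\sigma$, has little weight at low degrees. To prove it we let $X$ act on random vectors through creation and annihilation operators. This representation is used in \cite{BKNPW,Me} to bound the size of the norm. The separate treatment of steps to a new vertex also appears in \cite{Me}, following \cite{Fa}.

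\section{Preliminaries}

\subsection{Notations}
Constants $C,c,C_1,\dots$ depend only on $\alpha$ and $\theta$, and $a\lesssim b$ means $a\le Cb$. An \emph{edge} is an unordered pair $e=\{i,j\}$, with $i=j$ allowed, and we write $b_e,\xi_e$ for $b_{ij},\xi_{ij}$. For random variables or vectors, $\langle u,w\rangle=\E u^\top w$ and $\|u\|_2^2=\langle u,u\rangle$. We denote by $\E_e$ and $\Var_e$ the mean and variance in the variable $\xi_e$ alone. Set
\[
\omega(x)=(1+x^2)^{\alpha-1},\qquad Q_e=1-\E_e,\qquad M_e=Q_e\,\omega(\xi_e)\,Q_e,
\]
and $N=\sum_eQ_e$, $M=\sum_eM_e$. These operators act on random vectors coordinatewise. Inequalities between self-adjoint operators refer to their quadratic forms.

\subsection{Tails and Moments}
Put $x_0=\theta$ and $x_{j+1}=x_j+\theta x_j^{1-\alpha}$.

\begin{mylem}\label{lem:approx}
Let $\xi$ be $\alpha$-regular with parameter $\theta$. Then $\|\xi\|_p\lesssim p^{1/\alpha}$ for $p\ge1$. Moreover, $\xi$ is a pointwise limit of finitely valued variables that are bounded by $|\xi|+1$ and are $\alpha$-regular with parameter $2\theta+2$.
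\end{mylem}

\begin{proof}
We have $\PP\{|\xi|\ge x_j\}\le4^{-j}$ and $x_{j+1}^\alpha\le x_j^\alpha+C$. This gives the moment bound.

For $R\in\mathbb N$ let $\zeta=\operatorname{sgn}(\xi)\min(\lfloor R|\xi|\rfloor/R,R)$ and $a=\E\zeta\in[-1,1]$. Then $\zeta-a$ has variance at most one and tends to $\xi$ as $R\to\infty$. Let $x\ge2\theta+2$. The event $\{\zeta-a\ge x\}$ is empty if $x+a>R$. Otherwise it equals $\{\xi\ge x'\}$, where $x'=\lceil R(x+a)\rceil/R$ lies in $[\theta,R]\cap[x/2,2x]$. Since $1/R\le x'^{\,1-\alpha}\le2x^{1-\alpha}$, we have
\[
\{\zeta-a\ge x+(2\theta+2)x^{1-\alpha}\}\subset\{\xi\ge x'+\theta x'^{\,1-\alpha}\}.
\]
Now apply \eqref{eq:reg}. The other sign is treated in the same way.
\end{proof}

In the rest of this section all variables are $\alpha$-regular and finitely valued.

\subsection{The Variance of Convex Functions}
The first lemma is a substitute for integration by parts.

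\begin{mylem}\label{lem:T}
Let $\xi$ have law $\mu$. There is a (nonlinear) map $T$ from the mean-zero functions in $L_2(\mu)$ to $L_2(\mu)$, with $T0=0$, such that
\begin{equation}\label{eq:T1}
\E[fk]\le\E[f'\,Tk]
\end{equation}
for every convex $f$ and every choice of subgradients $f'$, and
\begin{equation}\label{eq:T2}
\E\,\omega^q(Tk-T\tilde k)^2\lesssim\E\,\omega^{q-1}(k-\tilde k)^2\qquad\text{for }q=0,1.
\end{equation}
\end{mylem}

\begin{proof}
Let $I_0=(-x_1,x_1)$ and $U_0=\R$. For $j\ge1$ let $I_{\pm j}=\pm[x_j,x_{j+1})$ and $U_{\pm j}=\pm[x_j,\infty)$. By \eqref{eq:reg}, $\mu(I_j)\ge\frac34\mu(U_j)$, and
\begin{equation}\label{eq:shell}
\mu(I_l)\le\tfrac43\,4^{-|l-j|}\mu(I_j)\qquad\text{if }I_l\subset U_j .
\end{equation}
We discard the intervals of measure zero. Let $\mu_j$ be $\mu$ conditioned on $I_j$, let $f_j=\int f\,d\mu_j$, and for $j\ne0$ let $j'=j-\operatorname{sgn}j$. Since $\E k=0$, summation by parts gives
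\begin{align*}
\E[fk]&=\sum_j\E[(f-f_j)k\I_{I_j}]+\sum_{j\ne0}(f_j-f_{j'})\E[k\I_{U_j}]\\
&=\sum_{x,x'}J_k(x,x')\big(f(x)-f(x')\big).
\end{align*}
Here $J_k(x,x')=\mu(x)\mu_j(x')k(x)$ if $x,x'\in I_j$, while $J_k(x,x')=\mu_j(x)\mu_{j'}(x')\E[k\I_{U_j}]$ if $x\in I_j$ and $x'\in I_{j'}$. In all other cases $J_k=0$. Put $\hat J_k(x,x')=J_k(x,x')-J_k(x',x)$ and
\[
Tk(x)=\frac1{\mu(x)}\sum_{x'}\hat J_k(x,x')_+\,(x-x').
\]
By antisymmetry, $\E[fk]=\sum_{x,x'}\hat J_k(x,x')_+(f(x)-f(x'))$. Convexity now gives \eqref{eq:T1}.

If $x,x'$ lie in equal or adjacent intervals, then $|x-x'|\lesssim\omega(x)^{-1/2}$. Since $\hat J_k$ is linear in $k$, we get for $g=k-\tilde k$ and $x\in I_j$
\[
|Tk-T\tilde k|(x)\lesssim\omega(x)^{-1/2}\Big(|g(x)|+\frac{\E[|g|\I_{U_j}]}{\mu(I_j)}\Big).
\]
On $I_j$ the function $\omega$ is comparable to $\omega_j:=\omega(x_{|j|})$. If $I_l\subset U_j$, then $\omega_l\le(1+|l-j|)^2\omega_j$. This is trivial for $\alpha\le1$, and for $\alpha\ge1$ it follows from $x_{|l|}\le(1+|l-j|)x_{|j|}$. By \eqref{eq:shell} and the Cauchy--Schwarz inequality,
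\[
\frac{\omega_j^{(q-1)/2}\,\E[|g|\I_{U_j}]}{\mu(I_j)^{1/2}}\lesssim\sum_l(1+|l-j|)2^{-|l-j|}\big(\E[\omega^{q-1}g^2\I_{I_l}]\big)^{1/2}.
\]
Young's convolution inequality on $\mathbb Z$ yields \eqref{eq:T2}.
\end{proof}

Part (ii) of the next lemma is an analogue, for convex functions, of the Helffer--Sj\"ostrand formula \cite{HS}.

\begin{mylem}\label{lem:var}
Let $f$ be a convex function of $(\xi_e)$, and let $(\partial_ef)$ be any choice of subgradients. Then

\textup{(i)} $\Var f\le\sum_e\E\Var_ef\lesssim\sum_e\E\,\omega(\xi_e)^{-1}(\partial_ef)^2$;

\textup{(ii)} if $\alpha\ge1$, then $\Var f\lesssim\sum_e\langle\partial_ef,(1+M)^{-1}\partial_ef\rangle$.
\end{mylem}

\begin{proof}
(i) The first bound is the Efron--Stein inequality. For the second, apply \eqref{eq:T1} in the variable $\xi_e$ with $k=Q_ef$, followed by Cauchy--Schwarz and \eqref{eq:T2} with $q=1$.

(ii) Here $\omega\ge1$ and $\E\omega(\xi_e)\le2$. Let $\Delta_eg$ be the change of $g$ when $\xi_e$ is replaced by an independent copy. Then $\E\,\omega(\xi_e)(\Delta_eg)^2=\langle g,M_eg\rangle+\E\omega(\xi_e)\,\|Q_eg\|_2^2$, so
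\begin{equation}\label{eq:Delta}
\langle g,M_eg\rangle\le\E\,\omega(\xi_e)(\Delta_eg)^2\le3\langle g,M_eg\rangle .
\end{equation}
From $M_eg=\omega(\xi_e)Q_eg-\E_e[\omega(\xi_e)Q_eg]$ we also get
\begin{equation}\label{eq:Mhalf}
\E_e\,\omega(\xi_e)^{-1}(M_eg)^2\le6\,\E_e(M_e^{1/2}g)^2 .
\end{equation}

Since $M\ge N$, there is $h$ with $Mh=f-\E f$. Let $H_e=T(M_eh)$, with $T$ acting in the variable $\xi_e$. By \eqref{eq:T1},
\begin{equation}\label{eq:dual}
\Var f=\sum_e\langle f,M_eh\rangle\le\sum_e\langle\partial_ef,H_e\rangle .
\end{equation}
By \eqref{eq:T2} with $q=1$,
\[
\langle H_e,(1+M_e)H_e\rangle\lesssim\E\,\omega(\xi_e)H_e^2\lesssim\|M_eh\|_2^2 .
\]
For $e'\ne e$, we use in turn \eqref{eq:Delta}, \eqref{eq:T2} with $q=0$, \eqref{eq:Mhalf}, and \eqref{eq:Delta} again:
\begin{align*}
\langle H_e,M_{e'}H_e\rangle&\le\E\,\omega(\xi_{e'})(\Delta_{e'}H_e)^2\lesssim\E\,\omega(\xi_{e'})\omega(\xi_e)^{-1}(M_e\Delta_{e'}h)^2\\
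&\lesssim\E\,\omega(\xi_{e'})(\Delta_{e'}M_e^{1/2}h)^2\lesssim\langle M_eh,M_{e'}h\rangle .
\end{align*}
Summing gives $\sum_e\langle H_e,(1+M)H_e\rangle\lesssim\|Mh\|_2^2=\Var f$. The claim follows from \eqref{eq:dual} and Cauchy--Schwarz.
\end{proof}

\subsection{The Matrix as an Operator on Random Vectors}
Let $y_e=Q_e\xi_eQ_e$, so that
\begin{equation}\label{eq:split}
\xi_eg=\xi_e\E_eg+\E_e[\xi_eg]+y_eg .
\end{equation}
Choose an orthonormal basis $(\varphi_{e,\nu})_\nu$ of the mean-zero functions of $\xi_e$ consisting of eigenvectors of $y_e$. Let $y_{e,\nu}$ be the eigenvalues, and put $c_{e,\nu}=\langle\xi_e,\varphi_{e,\nu}\rangle$. By Lemma \ref{lem:approx} and H\"older's inequality,
\begin{equation}\label{eq:cy}
\sum_\nu c_{e,\nu}^2\le1,\qquad\sum_\nu c_{e,\nu}^2(1+y_{e,\nu}^2)^4=\|(1+y_e^2)^2\xi_e\|_2^2\lesssim1 .
\end{equation}

A \emph{configuration} $\gamma$ is a set of pairs $(e,\nu)$ with distinct edges $e$. Let $\deg_\gamma i$ be the number of its edges containing $i$, and let $\gamma-e$ be $\gamma$ with the edge $e$ removed. The products $\prod_{(e,\nu)\in\gamma}\varphi_{e,\nu}$ form an orthonormal basis of the functions of $(\xi_e)$. For an $\R^n$-valued function $u$, let $u(i,\gamma)$ denote the coefficients of its $i$-th coordinate. In this basis $N$ is multiplication by $|\gamma|$. By \eqref{eq:split}, multiplication by $X$ equals $A+A^*+Y$, where
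\[
(Au)(i,\gamma)=\sum b_ec_{e,\nu}\,u(j,\gamma-e),\qquad(Yu)(i,\gamma)=\sum b_ey_{e,\nu}\,u(j,\gamma).
\]
Both sums run over the $(e,\nu)\in\gamma$ with $e=\{i,j\}$ for some $j$. Cauchy--Schwarz in the first sum, together with $\sum_i\deg_\gamma i\le2|\gamma|$, gives
\begin{equation}\label{eq:A}
\|Au\|_2^2\le\sum_{j,\gamma}u(j,\gamma)^2\sum_ib_{ij}^2(1+\deg_\gamma i)\le\langle u,(\sigma^2+2N)u\rangle .
\end{equation}
Finally, let $W$ be multiplication by $W(\gamma)=\sum_{(e,\nu)\in\gamma}\omega(y_{e,\nu})$.

\begin{mylem}\label{lem:W}
If $1\le\alpha\le2$, then $N\le W\le3M$.
\end{mylem}

\begin{proof}
The first bound holds because $\omega\ge1$. By \eqref{eq:split}, the operator $\xi_e-y_e$ has norm at most one, so $1+y_e^2\le3(1+\xi_e^2)$. The function $x^{\alpha-1}$ is operator monotone by the L\"owner--Heinz theorem. Hence $\omega(y_e)\le3\omega(\xi_e)$, and it remains to note that $W=\sum_eQ_e\omega(y_e)Q_e$.
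\end{proof}

\section{Proof of Theorem \ref{thm:main}}

For $\tau>2\sigma$ define
\[
\kappa(\tau)=\min\{\tau(\tau-2\sigma),\ \tau^{2\alpha-2}\}.
\]

\begin{mylem}\label{lem:key}
Let $1<\alpha\le2$, and let the $\xi_e$ be $\alpha$-regular and finitely valued. For every $\varepsilon>0$ there is $C_\varepsilon=C(\varepsilon,\alpha,\theta)$ such that, for all $\tau>2\sigma$ and all $\R^n$-valued functions $w$ of $(\xi_e)$,
\[
\langle w,(1+M)^{-1}w\rangle\le\frac{C_\varepsilon}{\kappa(\tau)}\|w\|_2^2+\varepsilon\|(X-\tau)w\|_2^2 .
\]
\end{mylem}

\begin{proof}
Let $\delta>0$ be small, depending on $\varepsilon,\alpha,\theta$. The constants $C$ below do not depend on $\delta$. Put
\[
s=\max(\sigma,\tau/4),\qquad\eta=\tau-2s>0,\qquad K=\delta\kappa(\tau).
\]
If $K<1$, the claim holds with $C_\varepsilon=1/\delta$. Otherwise
\begin{equation}\label{eq:K}
1\le K\le8\delta s\eta\le16\delta s^2 ,
\end{equation}
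and in particular $s$ is large when $\delta$ is small. Let $\chi=\min\{1,(2-W/K)_+\}$ and $u=\chi w$. Thus $u$ is supported on configurations with $|\gamma|\le W(\gamma)\le2K$.

\emph{Step 1: localization.} We use the IMS localization formula (see \cite{CFKS}). Writing $a,a'$ for pairs $(i,\gamma)$, and noting that $Y$ commutes with $\chi$, it reads
\[
\langle u,(\tau-X)u\rangle=\langle\chi u,(\tau-X)w\rangle+\sum_{a,a'}A_{aa'}\big(\chi(a)-\chi(a')\big)^2w(a)w(a').
\]
Adding $(e,\nu)$ to $\gamma$ changes $\chi$ by at most $(1+y_{e,\nu}^2)/K$, and does not change it if $W(\gamma)>2K$. By \eqref{eq:cy}, the bound \eqref{eq:A} remains true up to a constant when $c_{e,\nu}$ is replaced by $|c_{e,\nu}|(1+y_{e,\nu}^2)^2$. We apply it to the coefficients $|w(a')|\I\{W\le2K\}$ and obtain
\begin{equation}\label{eq:upper}
\langle u,(\tau-X)u\rangle\le\|u\|_2\|(X-\tau)w\|_2+\frac{Cs}{K^2}\|w\|_2^2 .
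\end{equation}

\emph{Step 2: the operator $A+A^*$.} Let $r=u-Au/s$. By \eqref{eq:A},
\begin{equation}\label{eq:square}
\langle u,(2s-A-A^*)u\rangle=s\|r\|_2^2+s\|u\|_2^2-\frac{\|Au\|_2^2}{s}\ge s\|r\|_2^2-\frac{4K}s\|u\|_2^2 .
\end{equation}
Let $u_k,r_k$ be the parts of $u,r$ with $|\gamma|=k$, and put $u_{-1}=0$. Then $u_k=r_k+Au_{k-1}/s$, and \eqref{eq:A} gives $\|Au_{k-1}\|_2/s\le(1+2K/s^2)\|u_{k-1}\|_2$. Hence
\[
\|u_k\|_2\le\sum_{l\le k}\Big(\|r_l\|_2+\frac{2K}{s^2}\|u_{l-1}\|_2\Big).
\]
Hardy's inequality $\sum_{k\ge0}\big(\frac1{k+1}\sum_{l\le k}a_l\big)^2\le4\sum_la_l^2$ and \eqref{eq:K} now give
\begin{equation}\label{eq:hardy}
\|(1+N)^{-1}u\|_2^2\le8\|r\|_2^2+\frac{CK}{s^2}\|u\|_2^2 .
\end{equation}

\emph{Step 3: the operator $Y$.} We claim that
\begin{equation}\label{eq:Y}
|\langle u,Yu\rangle|\le\frac s2\|r\|_2^2+\frac{CK}s\|u\|_2^2 .
\end{equation}
Let $Y'=Y\I\{W\le2K\}$. Since $1/(\alpha-1)\ge1$, a configuration with $W(\gamma)\le2K$ satisfies
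\[
\sum_{(e,\nu)\in\gamma}y_{e,\nu}^2\le(2K)^{1/(\alpha-1)}\le2\delta\tau^2\le32\delta s^2 .
\]
Bounding each block of $Y'$ by its Hilbert--Schmidt norm, we get $\|Y'\|\le8\sqrt\delta\,s$.

Call $i$ a \emph{leaf} of $\gamma$ if exactly one edge of $\gamma$ contains $i$ and this edge is not a loop. Let $u'(i,\gamma)=(Au)(i,\gamma)/s$ if $i$ is a leaf of $\gamma$, and $u'(i,\gamma)=0$ otherwise. Put $r'=u-u'$. After $\{i,j\}$ is added to $\gamma$, the vertex $i$ fails to be a leaf only if $i=j$ or $\deg_\gamma i\ge1$. Restricting the inner sum in \eqref{eq:A} to these $i$ gives $\|Au-su'\|_2^2\le9K\|u\|_2^2$. Therefore
\begin{equation}\label{eq:rprime}
\|r'\|_2^2\le2\|r\|_2^2+18Ks^{-2}\|u\|_2^2 .
\end{equation}

Next,
\[
(Yu')(j,\gamma)=\frac1s\sum b_e^2y_{e,\nu}c_{e,\nu}\,u(j,\gamma-e),
\]
where the sum is over the $(e,\nu)\in\gamma$ with $e=\{i,j\}$ and $i$ a leaf. There are at most $2K+1$ nonzero terms. By Cauchy--Schwarz, \eqref{eq:cy} and $\sum_ib_{ij}^4\le s^2$,
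\[
\|Y'u'\|_2^2\le\|Yu'\|_2^2\le CK\|u\|_2^2 .
\]
An edge contributes to $\langle u',Y'u'\rangle$ only if both of its ends are leaves. Removing that edge and using \eqref{eq:cy}, we find
\begin{align*}
|\langle u',Y'u'\rangle|&\le\frac C{s^2}\sum_\gamma\ \sum_{i,j:\,\deg_\gamma i=\deg_\gamma j=0}b_{ij}^2\,|u(i,\gamma)u(j,\gamma)|\\
&\le C\sum_\gamma\ \sum_{i:\,\deg_\gamma i=0}u(i,\gamma)^2\le C\|r'\|_2^2 .
\end{align*}
The last inequality holds because $u'(i,\gamma)=0$ when $\deg_\gamma i=0$.

Expanding $\langle u,Yu\rangle=\langle r'+u',Y'(r'+u')\rangle$, we conclude that
\[
|\langle u,Yu\rangle|\le(8\sqrt\delta\,s+C)\|r'\|_2^2+C\sqrt K\,\|r'\|_2\|u\|_2\le\frac s4\|r'\|_2^2+\frac{CK}s\|u\|_2^2
\]
for small $\delta$. With \eqref{eq:rprime}, this proves \eqref{eq:Y}.

\emph{Step 4: conclusion.} Combine \eqref{eq:square}, \eqref{eq:hardy} and \eqref{eq:Y}. As $K/s\le8\delta\eta$, we get for small $\delta$
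\[
\langle u,(\tau-X)u\rangle\ge\frac s{16}\|(1+N)^{-1}u\|_2^2+\frac\eta2\|u\|_2^2 .
\]
Comparison with \eqref{eq:upper} yields
\[
\|(1+N)^{-1}u\|_2^2\le\frac8{s\eta}\|(X-\tau)w\|_2^2+\frac C{K^2}\|w\|_2^2 .
\]
Considering the cases $W\ge K$ and $W<K$ separately, and using $W\ge N$, we see that $(1+W)^{-1}\le K^{-1}+K\chi^2(1+N)^{-2}$. Thus
\[
\langle w,(1+W)^{-1}w\rangle\le\frac CK\|w\|_2^2+64\delta\|(X-\tau)w\|_2^2 .
\]
Lemma \ref{lem:W} gives $(1+M)^{-1}\le3(1+W)^{-1}$, which finishes the proof.
\end{proof}

\begin{myprop}\label{prop:var}
Under the assumptions of Theorem \ref{thm:main}, for all $\tau>2\sigma$ and $\ell\ge0$,
\[
\Var\big(\max(\|X\|,\ell)\big)\le\E\Big[\Big(\frac{C_1}{\kappa(\tau)}+\frac14(\|X\|-\tau)^2\Big)\I\{\|X\|\ge\ell\}\Big].
\]
\end{myprop}

\begin{proof}
The integrand on the right is upper semicontinuous in $X$. By Lemma \ref{lem:approx}, dominated convergence and Fatou's lemma, we may therefore assume that the $\xi_e$ are finitely valued. Choose a unit vector $v$ and a sign $\rho$ with $Xv=\rho\|X\|v$. A subgradient of $f=\max(\|X\|,\ell)$ is
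\[
\partial_{\{i,j\}}f=(2-\I\{i=j\})\,\rho\,b_{ij}v_iv_j\,\I\{\|X\|\ge\ell\}.
\]

Suppose first that $\alpha>1$. Let $w_j^\pm=v_jv\,\I\{\|X\|\ge\ell,\ \rho=\pm1\}$. Lemma \ref{lem:var}(ii) gives
\[
\Var f\lesssim\sum_{j,\pm}\langle w_j^\pm,(1+M)^{-1}w_j^\pm\rangle .
\]
We have $(\pm X-\tau)w_j^\pm=(\|X\|-\tau)w_j^\pm$, and the squared Euclidean lengths of the vectors $w_j^\pm$ add up to $\I\{\|X\|\ge\ell\}$. It suffices to apply Lemma \ref{lem:key}, with a small $\varepsilon$, to $X$ and to $-X$. The operator $M$ is the same for both, because $\omega$ is even.

If $\alpha\le1$, then $b_e^2\,\omega(\xi_e)^{-1}\le(1+\|X\|^2)^{1-\alpha}$. So Lemma \ref{lem:var}(i) gives
\[
\Var f\lesssim\E\big[(1+\|X\|^2)^{1-\alpha}\,\I\{\|X\|\ge\ell\}\big].
\]
Since $\tau>2$ and $\alpha>0$, we have $(1+x^2)^{1-\alpha}\le C_\varepsilon\tau^{2-2\alpha}+\varepsilon(x-\tau)^2$ for every $\varepsilon>0$. Finally, $\tau^{2-2\alpha}\le1/\kappa(\tau)$.
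\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $t>0$ and $\kappa_0=\frac14\min\{(m+t)t,(m+t)^{2\alpha-2}\}$. Then $\kappa(\tau)\ge\kappa_0$ for $m+t/2\le\tau\le2(m+t)$. We must bound the probability by $Ce^{-ct\sqrt{\kappa_0}}$, so we may assume that $t^2\kappa_0>16C_1$.

Let $\tau_0$ be a median of $\|X\|$. Markov's inequality gives $\tau_0\le2m$. Suppose that $\tau_0\ge m+t/2$. A median lies within one standard deviation of the mean, so Proposition \ref{prop:var} with $\ell=0$ gives
\[
\E(\|X\|-\tau_0)^2\le2\Var\|X\|\le\frac{2C_1}{\kappa_0}+\frac12\E(\|X\|-\tau_0)^2 .
\]
Then $t^2/4\le(\tau_0-\E\|X\|)^2\le4C_1/\kappa_0$, contrary to our assumption. Hence $\PP\{\|X\|\ge m+t/2\}\le1/2$.

Now let $m+t/2\le\tau\le m+t$ and $f=(\|X\|-\tau)_+$. Since $f$ vanishes with probability at least $1/2$, we have $\E f^2\le2\Var f$. Proposition \ref{prop:var} with $\ell=\tau$ then gives
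\[
\E f^2\le\frac{4C_1}{\kappa_0}\,\PP\{\|X\|\ge\tau\}.
\]
With $h=(8C_1/\kappa_0)^{1/2}$, Markov's inequality yields $\PP\{\|X\|\ge\tau+h\}\le\frac12\PP\{\|X\|\ge\tau\}$. Iterating from $\tau=m+t/2$, we obtain $\PP\{\|X\|\ge m+t\}\le2^{-\lfloor t/(2h)\rfloor}$, as required.
\end{proof}

\section{Application: The variance of the spectral norm}\label{sec:app}

We now turn to matrices whose rows all have the same total variance. This class includes periodic band matrices and matrices supported on a regular graph.

\begin{mytheo}\label{thm:var}
Let $1\le\alpha\le2$. Assume that the $\xi_{ij}$ are $\alpha$-regular with parameter $\theta$ and have variance one, and that $\sum_jb_{ij}^2=\sigma^2$ for every $i$. Then
\[
\Var\|X\|\le C\big(\sigma^{-2/3}+\sigma^{2-2\alpha}\big).
\]
Moreover, the right-hand side of \eqref{eq:main}, with other constants, bounds $\PP\{\|X\|\ge\E\|X\|+t\}$ for all $t\ge0$. All constants depend only on $\alpha$ and $\theta$.
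\end{mytheo}

We need to know that the mean cannot lie far below $2\sigma$.

\begin{mylem}\label{lem:mean}
Under the assumptions of Theorem \ref{thm:var}, $\E\|X\|\ge2\sigma-C\sigma^{-1/3}$.
\end{mylem}

\begin{proof}
By Jensen's inequality we may delete the diagonal of $X$. Then $\sigma^2-1\le\sum_jb_{ij}^2\le\sigma^2$ and $n\ge\sigma^2\ge1$. Let $t=L\sigma^{-1/3}$, where $L$ is a large constant, so that $\sigma t\ge L$. We may assume $t\le\sigma$, as the claim is trivial otherwise. Put $\phi=(2\sigma-t-\|X\|)_+$. Since $\E\|X\|\ge2\sigma-t-\|\phi\|_2$, it suffices to derive a contradiction from
\begin{equation}\label{eq:contra}
\E\phi^2>\frac L{\sigma t}.
\end{equation}
Let $\E_i$ and $\Var_i$ refer to the $i$-th row alone. The Efron--Stein inequality and Lemma \ref{lem:var}(i), extended by Lemma \ref{lem:approx}, give
\begin{equation}\label{eq:rows}
\sum_i\E\Var_i\phi\le2\sum_e\E\Var_e\|X\|\le C .
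\end{equation}

Let $z\in[2\sigma-3t/4,\,2\sigma-t/2]$. On the event $\{\phi>0\}$ define
\[
G=(z-X)^{-1},\qquad g_i=\min(\sigma G_{ii},3),\qquad D_i=(G^2)_{ii}/G_{ii}.
\]
There $\frac1{4\sigma}\le G\le\frac4t$, so $g_i\ge\frac14$ and $D_i\le\frac4t$. Considering the cases $g_i<3$ and $g_i=3$, we also get
\begin{equation}\label{eq:amgm}
\frac1{G_{ii}}+\sigma g_i\ge2\sigma+\frac\sigma4(g_i-1)^2 .
\end{equation}

Let $X^{(i)}$ be $X$ without its $i$-th row and column. The event $\{\|X^{(i)}\|<2\sigma-t\}$ contains $\{\phi>0\}$. On it, put $G^{(i)}=(z-X^{(i)})^{-1}$ and
\[
q_i=\sum_{j,k\ne i}X_{ij}G^{(i)}_{jk}X_{ik}\ge0,\qquad\bar q_i=\E_iq_i,\qquad V_i=\Var_iq_i .
\]
With $\Lambda=\operatorname{diag}(b_{ij})_j$, we have $\bar q_i=\operatorname{Tr}(\Lambda G^{(i)}\Lambda)$ and
\[
V_i\lesssim\operatorname{Tr}\big[(\Lambda G^{(i)}\Lambda)^2\big]\le4\bar q_i/t .
\]
On $\{\phi>0\}$, the Schur complement formulas give $z=1/G_{ii}+q_i$ and $G^{(i)}_{jk}=G_{jk}-G_{ji}G_{ik}/G_{ii}$. In particular $0\le G^{(i)}\le G$ when $G^{(i)}$ is extended by zeros. Hence, on this event,
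\[
\bar q_i\ge\sum_jb_{ij}^2G_{jj}-D_i,\qquad V_i\le C_2\sum_jb_{ij}^2G_{jj}D_j .
\]
For large $L$ we have $C_2D_j\le\sigma$, and so
\[
\bar q_i-\frac{V_i}\sigma\ge R_i:=\frac1\sigma\sum_jb_{ij}^2g_j\Big(1-\frac{C_2D_j}\sigma\Big)-D_i,\qquad R_i\le3\sigma .
\]

We claim that
\begin{equation}\label{eq:row}
\E_i[\phi^2q_i]\ge\E_i[\phi^2R_i]-6\sigma\Var_i\phi .
\end{equation}
Suppose first that $\bar q_i\le4\sigma$, and put $\bar\phi=\E_i\phi$. From $\phi^2\ge2\bar\phi\phi-\bar\phi^2$ and $q_i\ge0$ we get
\begin{align*}
\E_i[\phi^2q_i]&\ge\bar\phi^2\bar q_i-2\bar\phi\,(V_i\Var_i\phi)^{1/2}\\
&\ge\bar\phi^2\Big(\bar q_i-\frac{V_i}\sigma\Big)-\sigma\Var_i\phi\ge\E_i[\phi^2]\Big(\bar q_i-\frac{V_i}\sigma\Big)-5\sigma\Var_i\phi ,
\end{align*}
which gives \eqref{eq:row}. Suppose next that $\bar q_i>4\sigma$. Then $\phi>0$ forces $q_i\le z\le\bar q_i/2$. By Chebyshev's inequality, this has conditional probability at most $4V_i/\bar q_i^2\le C/(\sigma t)\le1/2$. Thus $\E_i\phi^2\le2\Var_i\phi$, and the right-hand side of \eqref{eq:row} is nonpositive. The claim is proved.

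For a family $a=(a_i)$ write $[a]=\sum_i\E(\phi^2a_i)/(n\E\phi^2)$. Summing the definition of $R_i$ over $i$ gives $[R]\ge\sigma[g]-3/\sigma-C[D]$. We average the identity $z=1/G_{ii}+q_i$ and use \eqref{eq:rows}, \eqref{eq:amgm} and \eqref{eq:row}:
\[
2\sigma-\frac t2\ge z\ge2\sigma+\frac\sigma4[(g-1)^2]-C[D]-\frac3\sigma-\frac{C\sigma}{n\E\phi^2}.
\]
By \eqref{eq:contra} and $n\ge\sigma^2$, the last two terms have total size at most $t/4$ for large $L$. Hence
\begin{equation}\label{eq:D}
C[D]\ge\frac t4+\frac\sigma4[(g-1)^2].
\end{equation}

The weight $\phi$ does not depend on $z$. So $\psi(z)=[g]-1$ is a Lipschitz function, and for almost every $z$
\[
-\psi'(z)=[gD\,\I\{g<3\}]\ge\frac14\Big([D]-\frac1t[(g-1)^2]\Big).
\]
By \eqref{eq:D}, $\sigma t\ge L$ and Jensen's inequality, this implies $-\psi'\ge c(t+\sigma\psi^2)$ for large $L$, with $c$ independent of $L$. Therefore $\arctan(\psi\sqrt{\sigma/t})$ decreases at rate at least $c\sqrt{\sigma t}$ on an interval of length $t/4$. This forces $cL^{3/2}/4\le\pi$, which is false for large $L$.
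\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Let $\tau=\max(\E\|X\|,2\sigma+\sigma^{-1/3})$. Then $\kappa(\tau)\ge\min(\sigma^{2/3},\sigma^{2\alpha-2})$, and $\tau-\E\|X\|\lesssim\sigma^{-1/3}$ by Lemma \ref{lem:mean}. Proposition \ref{prop:var} with $\ell=0$ gives
\[
\frac34\Var\|X\|\le\frac{C_1}{\kappa(\tau)}+\frac14(\tau-\E\|X\|)^2,
\]
which is the variance bound. For the tail bound, apply Theorem \ref{thm:main} with $t/2$ if $t\ge2(m-\E\|X\|)$. In the remaining case $m=2\sigma$ and $t\lesssim\sigma^{-1/3}$. The minimum in \eqref{eq:main} is then bounded, and it suffices to enlarge $C$.
\end{proof}

\section{Discussion}

We first show that Theorem \ref{thm:var} gives the correct order of the largest possible variance. This order is $d^{-1/3}$ for $4/3\le\alpha\le2$ and $d^{1-\alpha}$ for $1\le\alpha\le4/3$, where $d=\sigma^2$.

\begin{myprop}\label{prop:opt}
Let the $\xi_{ij}$ be symmetric Weibull variables of shape $\alpha\in[1,2]$, scaled to have variance one. For every sufficiently large integer $d$ there are $n$ and coefficients $b_{ij}\in\{0,1\}$, with $d$ ones in each row, such that $\Var\|X\|\ge c\max(d^{-1/3},d^{1-\alpha})$.
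\end{myprop}

\begin{proof}
Let $Z$ be the $d\times d$ matrix of this type with all coefficients equal to one. By edge universality for Wigner matrices with finite fourth moment \cite{LY}, each of $d^{1/6}(\lambda_{\max}(\pm Z)-2\sqrt d)$ converges to the Tracy--Widom law. This law has full support. So for a suitable $a$ and all large $d$,
\[
\PP\{\|Z\|\le2\sqrt d+ad^{-1/6}\}\ge\tfrac12,\qquad\PP\{\|Z\|\ge2\sqrt d+(a+1)d^{-1/6}\}\ge c .
\]
Hence $\Var\|Z\|\ge cd^{-1/3}$.

Next let $\sigma=\sqrt d$ and $p(x)=\PP\{\|Z\|>x\}$. Then $p(3\sigma)\le1/2$, while $p(4\sigma)\ge\PP\{|\xi_{11}|>4\sigma\}\ge e^{-C\sigma^\alpha}$. Given $0<h\le\sigma$, the pigeonhole principle provides $x\in[3\sigma,4\sigma]$ with $p(x+h)\ge p(x)e^{-Ch\sigma^{\alpha-1}}$. Let $X$ be block diagonal, with $\lfloor1/(2p(x))\rfloor$ independent copies of $Z$ as blocks. Then
\begin{equation}\label{eq:opt}
\PP\{\|X\|\le x\}\ge\tfrac12,\qquad\PP\{\|X\|>x+h\}\ge\tfrac18e^{-Ch\sigma^{\alpha-1}} .
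\end{equation}
The choice $h=\sigma^{1-\alpha}$ gives $\Var\|X\|\ge cd^{1-\alpha}$.
\end{proof}

By Theorem \ref{thm:var}, the matrix in \eqref{eq:opt} has $m\le x+C(\sigma^{-1/3}+\sigma^{1-\alpha})$. Taking $h=2t$ therefore shows that the second term in the exponent of \eqref{eq:main} cannot be improved for $C(\sigma^{-1/3}+\sigma^{1-\alpha})\le t\le\sigma/2$. The first term agrees with the upper tail of the Tracy--Widom law. These are worst-case statements, and a particular pattern of coefficients may fluctuate less.

Three examples explain the form of Theorem \ref{thm:main}.

\begin{enumerate}
\item For general coefficients, $m$ cannot be replaced by $\E\|X\|$. Take Gaussian entries, with $b_{1j}=b_{j1}=1$ for $j\ge2$ and all other coefficients zero. Then $\|X\|$ is the length of a standard Gaussian vector and has fluctuations of order one.

\item Condition \eqref{eq:reg} cannot be weakened to the moment condition in \eqref{eq:DS}. Round the modulus of a Weibull variable down to a power of two, which leaves it $\alpha$-exponential. For large $k$, a diagonal matrix of suitable size with such entries has norm $2^{k-1}$ or $2^k$, each with probability close to $1/2$, and mean norm $(3/4+o(1))2^k$.

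\item Lighter tails than Gaussian are covered by the case $\alpha=2$. The bound \eqref{eq:DS} is stated in \cite{DS} for $\alpha>2$ as well, but it cannot hold there. For a Wigner matrix with Weibull entries, all entries exceed one with probability at least $e^{-Cn^2}$. On this event $\|X\|\ge n$, whereas $\E\|X\|\le C\sqrt n$.
\end{enumerate}

Finally, the proof shows that the extreme eigenvector is sensitive to noise. Let $X$ be a uniformly random signing of a $d$-regular graph, and obtain $X'$ by resampling each sign independently with probability $p>0$. Let $v(X)$ be a unit eigenvector for an eigenvalue of largest modulus. Here we may take $\alpha=2$, and $M=2N$. Since $(1-p)^N\le2p^{-1}(1+M)^{-1}$,
\[
\E\big(v(X)^\top v(X')\big)^2=\sum_j\langle v_jv,(1-p)^Nv_jv\rangle\le\frac C{p\,d^{1/3}} .
\]
The last step applies Lemma \ref{lem:key} to the vectors $w_j^\pm$ of Proposition \ref{prop:var}, with $\ell=0$ and with $\tau$ as in the proof of Theorem \ref{thm:var}. For Wigner matrices, the threshold $p\approx n^{-1/3}$ was found by Bordenave, Lugosi and Zhivotovskiy \cite{BLZ}; see \cite{ZK} for other extensions.

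\end{document}
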